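\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}

\title{A short proof of the De Meyer--Fournier theorem\\
on prices in a risk-averse market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An informed risk-neutral trader deals repeatedly with a risk-averse market
maker. \citet{DF} proved that, as trading becomes more frequent, the prices in
the reduced equilibria of this game converge to a process that is a continuous
martingale of maximal variation (CMMV) under an equivalent measure. We give a
short self-contained proof. It starts from the observation that reduced
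equilibria are the saddle points of a zero-sum game. Existence then comes from
a minimization in finite dimension, and uniqueness of the limit from one
inequality. We assume that the value of the asset has a continuous positive
density on $[0,1]$, and that the market maker's loss function is $C^1$ and
strictly convex, with derivative between two positive constants. An annex
extends the result to all Nash equilibria in strategies with integrable prices.
\end{abstract}

\section{Introduction}

A trader who knows more than the rest of the market cannot use his knowledge
without disclosing part of it, because his orders are watched. He therefore
randomizes them, and this noise passes into the prices. \citet{DMS} turned this
idea into a strategic explanation of the Brownian term in price dynamics, by
means of a repeated game with incomplete information in the sense of
\citet{AM}. \citet{DM} then showed that, for risk-neutral players and a wide
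family of trading mechanisms, the limit price always belongs to one class of
Brownian martingales, the CMMV.

\citet{DF}, cited below as DF, made the uninformed player a risk-averse market
maker. The payoffs no longer sum to zero, and the equilibrium price need not be
a martingale. Their main theorem says that the limit price is nevertheless a
CMMV after an equivalent change of measure. Their proof, the only one we know
of, is long. The purpose of this paper is to give a short one.

\section{The content of this paper}

Against a deterministic pricing rule, the informed trader knows exactly what
each sequence of orders will earn him. His best replies are therefore the same
whether he maximizes his gain or a strictly increasing function of it, such as
the loss of the market maker. So the equilibria studied in DF are those of a
zero-sum game, and the market maker solves a convex minimization problem. This
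leads to the first two of our three simplifications.

\begin{itemize}
\item \emph{Existence.} DF construct an operator on measures, prove its
continuity for the Wasserstein distance, and apply the KKM theorem. We minimize
a convex function of $n$ variables.
\item \emph{Uniqueness of the limit.} DF compare two solutions of a nonlinear
differential system through a sign analysis, which includes their behavior at
infinity. We apply Fenchel's inequality twice and add.
\item \emph{Convergence.} DF embed the game in a Brownian motion with stopping
times, and estimate prices and densities through conditional expectations at
those times. We put the equilibrium density on the joint law of the value and
the orders, where it is explicit. Donsker's theorem and bounded convergence
then suffice.
\end{itemize}

Much of the framework is due to DF: the reduced game, its equilibrium
conditions, the formula for prices, and the plan of combining compactness with
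uniqueness of the limit. We reprove everything we use from it.

The tools we substitute are known in other settings. Prescribing a measure
through the first-order condition of a functional of a Fenchel transform is a
standard device in optimal transport \citep{Gangbo,AHA} and in the theory of
moment measures \citep{BB,CK}. Testing two solutions against each other is the
usual monotonicity argument, used for instance by \citet{LL}. Risk-averse
market makers have also been studied in Kyle's continuous-time model, by
\citet{CD} and by \citet{BCEL}. The second paper is the closer to ours. It
writes the informed trader's profit as the Fenchel transform of a convex
potential, and changes measure with the dealers' marginal utility. It concerns
a different game, with noise traders and exponential utility.

We end this section with the definition of the limit processes, from
\citet{DM}.

\begin{definition}
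A CMMV is a martingale of the form $f(B_t,t)$, $t\in[0,1]$, where $B$ is a
standard Brownian motion and $f(\cdot,t)$ is increasing for each $t$.
\end{definition}

\section{Description of the model}

In the game $G_n(\mu)$, the value $L$ of an asset is drawn with a commonly
known law $\mu$ and told to player 1 only. At each stage $q=1,\dots,n$, player
1 chooses an order $u_q\in\{-1,1\}$ while player 2 chooses a price $p_q\in\R$.
The two choices are simultaneous, may be randomized, and are then announced.
The gain of player 1 is
\[
W=\frac1{\sqrt n}\sum_{q=1}^n u_q(L-p_q).
\]
Player 1 maximizes $g_1=E[W]$, and player 2 minimizes $g_2=E[H(W)]$. We assume
throughout:

\medskip
\textbf{A1}: $\mu$ is a probability on $[0,1]$ with a continuous and strictly
positive density $f_\mu$.

\smallskip
\textbf{A2}: $H$ is $C^1$ and strictly convex, and $\epsilon\le H'\le K$ for
some constants $\epsilon,K>0$.
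\medskip

So that the payoffs are defined, a strategy of player 2 must produce integrable
prices against every fixed sequence of orders. This convention is implicit in
DF.

\begin{remark}
DF assume in addition that $f_\mu$ is $C^1$, that $H$ is $C^2$ and that $H'$ is
Lipschitz. They also ask that $H>0$, which cannot hold on all of $\R$ when
$H'\ge\epsilon$. None of these conditions is needed here.
\end{remark}

A strategy of player 1 is \emph{reduced} if it ignores past prices. It amounts
to a law $\Pi$ for $(L,\omega)$ with first marginal $\mu$, where
$\omega=(u_1,\dots,u_n)\in\Omega_n:=\{-1,1\}^n$. A \emph{pure} strategy of
player 2 is a family of functions $p_q(u_1,\dots,u_{q-1})$. A \emph{reduced
equilibrium} is a Nash equilibrium of the game restricted to these two classes
of strategies.

\section{Results and structure of the paper}

Let $\lambda_n$ be the uniform probability on $\Omega_n$, let $B$ be a standard
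Brownian motion, and let $\mathcal N$ be the standard normal density. We view
the prices of $G_n(\mu)$ as the path $Z^n_t=p_{\max(1,\lfloor nt\rfloor)}$,
$t\in[0,1]$. As in DF, the limit is described by a system whose unknowns are a
function $\Psi\in C^2(\R)$ and a constant $c$:
\begin{equation}\label{D}\tag{$\mathcal D$}
\begin{gathered}
f_\mu(\Psi'(s))\,\Psi''(s)\,H'\bigl(s\Psi'(s)-\Psi(s)\bigr)=c\,\mathcal N(s)
\quad\text{for all }s\in\R,\\
\Psi'(-\infty)=0,\qquad \Psi'(+\infty)=1,\qquad E[\Psi(B_1)]=0.
\end{gathered}
\end{equation}

\begin{theorem}\label{main}
Assume \textbf{A1} and \textbf{A2}.
\begin{enumerate}
\item[(a)] For every $n$ there is a reduced equilibrium. Every reduced
equilibrium is a Nash equilibrium of $G_n(\mu)$.
\item[(b)] In a reduced equilibrium, $\lambda_n$ is equivalent to the law of
$\omega$, and $(p_q)$ is a martingale under $\lambda_n$. Every probability on
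$\Omega_n$ that makes $(p_q)$ a martingale gives $(u_1,\dots,u_{n-1})$, and
hence the prices, the same law as $\lambda_n$ does.
\item[(c)] The system \eqref{D} has exactly one solution $(\Psi,c)$. Set
\[
Z_t=E[\Psi'(B_1)\mid B_t],\qquad
y=\frac{c}{H'\bigl(B_1\Psi'(B_1)-\Psi(B_1)\bigr)}.
\]
Then $Z$ is a CMMV, $y>0$ and $E[y]=1$.
\item[(d)] Choose any reduced equilibrium for each $n$, and let $\Pi_n$ be the
strategy of player 1 in it. For every bounded functional $\Phi$ of the path
that is continuous for the uniform norm,
\[
E_{\lambda_n}[\Phi(Z^n)]\to E[\Phi(Z)]
\qquad\text{and}\qquad
E_{\Pi_n}[\Phi(Z^n)]\to E[y\,\Phi(Z)].
\]
\end{enumerate}
\end{theorem}

When $\Phi$ depends on finitely many dates, the two limits in (d) are Theorems
35 and 39 of DF. The second one, which concerns the historical law of prices,
is their main theorem.

\begin{remark}
Theorem 16 of DF states uniqueness of the martingale measure on all of
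$\Omega_n$. The last order $u_n$ enters no price, so its conditional law is
free. The statement has to be read as in (b), which is also what their argument
establishes.
\end{remark}

Sections \ref{s:red} to \ref{s:ex} deal with a fixed $n$ and prove (a) and (b).
Sections \ref{s:psi} and \ref{s:price} let $n$ tend to infinity and prove (c)
and (d). Beyond elementary analysis and probability, we use only the theorems of
Arzel\`a--Ascoli and Donsker and Skorokhod's representation theorem. The annex,
on equilibria that are not reduced, is not part of the proof of Theorem
\ref{main}.

\section{Reduced equilibrium}\label{s:red}

We first write down the best replies of the two players. Put
$S^n_q=n^{-1/2}(u_1+\dots+u_q)$ and $S_n=S^n_n$. A pure strategy of player 2
determines the payment $X=n^{-1/2}\sum_q u_qp_q$, a function on $\Omega_n$, and
then $W=LS_n-X$. Under $\lambda_n$ the orders are independent and centered, so
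$E_{\lambda_n}[X]=0$ and
\begin{equation}\label{inverse}
p_q=\sqrt n\,E_{\lambda_n}[u_qX\mid u_1,\dots,u_{q-1}].
\end{equation}
Thus $p\mapsto X$ is a linear injection into
$\X_n:=\{X\in\R^{\Omega_n}:E_{\lambda_n}[X]=0\}$. Both spaces have dimension
$2^n-1$, so we may identify pure strategies with elements of $\X_n$. The largest
gain available against $X$ when $L=\ell$ is
\[
A_X(\ell)=\max_{\omega\in\Omega_n}\bigl(\ell S_n(\omega)-X(\omega)\bigr).
\]

\begin{lemma}\label{best}
The pair $(\Pi,X)$ is a reduced equilibrium if and only if
\begin{align}
&LS_n-X=A_X(L)\quad\text{$\Pi$-almost surely},\tag{E1}\label{E1}\\
&E_\Pi[H'(LS_n-X)\,\delta]=0\quad\text{for all }\delta\in\X_n.
\tag{E2}\label{E2}
\end{align}
It is then a Nash equilibrium of $G_n(\mu)$.
\end{lemma}

\begin{proof}
Against $X$, every strategy of player 1 gives $W\le A_X(L)$, and he obtains
equality by picking a maximizing $\omega$. So \eqref{E1} says that $\Pi$ is a
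best reply, whether among reduced strategies or among all strategies. The
function $g_2(\Pi,\cdot)$ is convex and differentiable on the vector space
$\X_n$, so \eqref{E2} says that $X$ is a best pure reply. Finally, by making all
its draws in advance, we can view a randomized strategy of player 2 as a lottery
over pure strategies. Against a reduced strategy this lottery is independent of
$(L,\omega)$, so it cannot do better than a best pure reply.
\end{proof}

Since $H$ is strictly increasing, \eqref{E1} also says that $\Pi$ maximizes
$g_2(\cdot,X)$. The reduced equilibria are thus exactly the saddle points of
$g_2$.

\section{Characterisation of equilibrium prices}\label{s:char}

In this section we fix a reduced equilibrium $(\Pi_n,X_n)$, describe it by a
convex function, and prove Theorem \ref{main}(b). Let $\mathcal C$ be the set of
convex functions on $\R$ whose slopes lie in $[0,1]$, and let $\partial$ denote
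the subdifferential. Define a law $Q_n$ for $(L,\omega)$, equivalent to $\Pi_n$,
by
\begin{equation}\label{tilt}
\frac{dQ_n}{d\Pi_n}=\frac{H'(LS_n-X_n)}{c_n},\qquad
c_n=E_{\Pi_n}[H'(LS_n-X_n)]\in[\epsilon,K].
\end{equation}

\begin{proposition}\label{char}
Under $Q_n$, $\omega$ has law $\lambda_n$. There is $\Psi_n\in\mathcal C$ such
that $X_n=\Psi_n(S_n)$ on $\Omega_n$ and $L\in\partial\Psi_n(S_n)$ almost
surely.
\end{proposition}

\begin{proof}
The first claim is \eqref{E2} for $\delta=\mathbf 1_{\{\omega\}}-2^{-n}$. Set
\[
\Psi_n(s)=\max_{\ell\in[0,1]}\bigl(\ell s-A_{X_n}(\ell)\bigr).
\]
This function is in $\mathcal C$, and $\Psi_n(S_n)\le X_n$ by the definition of
$A_{X_n}$. By \eqref{E1}, almost surely
$X_n=LS_n-A_{X_n}(L)\le\Psi_n(S_n)$. Every $\omega$ has positive probability,
so $X_n=\Psi_n(S_n)$ everywhere. Moreover the affine function
$s\mapsto Ls-A_{X_n}(L)$ lies below $\Psi_n$ and almost surely touches it at
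$S_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Equivalence follows from Proposition \ref{char}. Let $D_n(x)\in[0,1]$ be the
slope of the chord of $\Psi_n$ over $[x-n^{-1/2},x+n^{-1/2}]$. Since $X_n$ is
symmetric in the orders, we may replace the factor $u_q$ by $u_n$ in
\eqref{inverse}. Averaging over $u_n$ gives
$p_q=E_{\lambda_n}[D_n(S^n_{n-1})\mid u_1,\dots,u_{q-1}]$. Hence $(p_q)$ is a
martingale under $\lambda_n$, and
\begin{equation}\label{price}
p_q=f^n_q(S^n_{q-1}),\qquad\text{where }
f^n_q(x)=E_{\lambda_n}[D_n(x+S^n_{n-q})].
\end{equation}

For uniqueness, let $x<x'$ be consecutive values of $S^n_{n-1}$. Their midpoint
$s$ is a value of $S_n$, and $\partial\Psi_n(s)\subset[D_n(x),D_n(x')]$. Now
$\mu(\partial\Psi_n(s))\ge\Pi_n(S_n=s)>0$ and $\mu$ has no atom, so
$D_n(x)<D_n(x')$. With \eqref{price} and the martingale property, this gives
$p_{q+1}-p_q=a_qu_q$ for $q<n$, where $a_q>0$ depends only on
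$u_1,\dots,u_{q-1}$. So the prices reveal the past orders, and they form a
martingale only if each $u_q$, $q<n$, is a fair sign given the earlier ones.
\end{proof}

\section{Existence of equilibrium}\label{s:ex}

The saddle point property tells us where to look for an equilibrium: player 2
should minimize
\[
J(X)=\max_\Pi g_2(\Pi,X)=\int H(A_X)\,d\mu .
\]
Together with Lemma \ref{best}, the next proposition gives Theorem
\ref{main}(a).

\begin{proposition}\label{exist}
For every $n$ there is a reduced equilibrium.
\end{proposition}

\begin{proof}
We minimize the continuous function $J$ over those $X\in\X_n$ that are
functions of $S_n$. On $[0,1]$ we have $A_X\ge-\sqrt n-\min X$. Since $X$ is
centered, $\min X\to-\infty$ as $\|X\|\to\infty$, and then $J(X)\to\infty$. So
the minimum is attained, say at $X=\xi(S_n)$.

As $s$ ranges over the values of $S_n$, the affine functions
$\ell\mapsto\ell s-\xi(s)$ have distinct slopes. For all but finitely many
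$\ell$, their maximum $A_X(\ell)$ is therefore attained at a single value
$s(\ell)$. For such an $\ell$ and any centered $\eta(S_n)$,
\[
A_{X+t\eta(S_n)}(\ell)=A_X(\ell)-t\,\eta(s(\ell))
\quad\text{when $|t|$ is small}.
\]
We may differentiate $J$ under the integral sign, since the difference
quotients are bounded by $K\max|\eta|$. Minimality gives
\begin{equation}\label{foc}
\int H'(A_X(\ell))\,\eta(s(\ell))\,\mu(d\ell)=0.
\end{equation}
Let $\Pi$ be the strategy that, given $L$, draws $\omega$ uniformly in
$\{S_n=s(L)\}$. It satisfies \eqref{E1}. For $\delta\in\X_n$, take
$\eta(S_n)=E_{\lambda_n}[\delta\mid S_n]$. Then
$E_\Pi[\delta\mid L]=\eta(s(L))$, so \eqref{foc} is \eqref{E2}.
\end{proof}

\section{Convergence of $\Psi_n$}\label{s:psi}

We now state the limit form of the equilibrium conditions and show that it has
at most one solution. We then show that the functions $\Psi_n$ converge to such
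a solution.

\subsection{The limit problem}

Let $Q$ be the probability under which $B$ is a Brownian motion, and $E$ its
expectation. For $\Psi\in\mathcal C$, with right derivative $\Psi'$, put
\[
y_\Psi=\frac{c_\Psi}{H'\bigl(B_1\Psi'(B_1)-\Psi(B_1)\bigr)},
\]
where the constant $c_\Psi>0$ is fixed by $E[y_\Psi]=1$. The limit problem is to
find $\Psi\in\mathcal C$ such that
\begin{equation}\label{star}\tag{$*$}
E[\Psi(B_1)]=0\quad\text{and}\quad
\Psi'(B_1)\text{ has law $\mu$ under }y_\Psi\cdot Q.
\end{equation}

\begin{lemma}\label{unique}
Problem \eqref{star} has at most one solution.
\end{lemma}

\begin{proof}
Let $\Psi$ and $\tilde\Psi$ be solutions. Let
$A(\ell)=\sup_s(\ell s-\Psi(s))$ be the Fenchel transform of $\Psi$, and
$\tilde A$ that of $\tilde\Psi$. With $L=\Psi'(B_1)$,
\begin{equation}\label{fenchel}
A(L)=LB_1-\Psi(B_1),\qquad \tilde A(L)\ge LB_1-\tilde\Psi(B_1).
\end{equation}
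Since $y_\Psi$ is bounded and $\Psi$ is Lipschitz, the equality shows that $A$
is $\mu$-integrable. By symmetry so is $\tilde A$. The equality also shows that
$y_\Psi H'(A(L))=c_\Psi$. Therefore
\[
\int H'(A)(A-\tilde A)\,d\mu
=c_\Psi E[A(L)-\tilde A(L)]
\le c_\Psi E[\tilde\Psi(B_1)-\Psi(B_1)]=0.
\]
Exchange the two solutions and add:
\[
\int\bigl(H'(A)-H'(\tilde A)\bigr)(A-\tilde A)\,d\mu\le0.
\]
As $H'$ is strictly increasing, $A=\tilde A$ $\mu$-almost everywhere. Then
\eqref{fenchel} gives $\Psi(B_1)\le\tilde\Psi(B_1)$ almost surely. By continuity
and symmetry, $\Psi=\tilde\Psi$.
\end{proof}

\begin{lemma}\label{smooth}
The solutions of \eqref{D} are exactly the pairs $(\Psi,c_\Psi)$ where $\Psi$
solves \eqref{star}. For these, $\Psi'$ is strictly increasing.
\end{lemma}

\begin{proof}
The distribution function $F_\mu$ of $\mu$ is a $C^1$ diffeomorphism of
$[0,1]$. Let $\Psi$ solve \eqref{star}. Since $\Psi'$ is nondecreasing and $\mu$
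has no atom, the events $\{B_1\le s\}$ and $\{\Psi'(B_1)\le\Psi'(s)\}$ differ by
a null set. Their probabilities under $y_\Psi\cdot Q$ give, with $c=c_\Psi$,
\begin{equation}\label{integral}
F_\mu(\Psi'(s))=\int_{-\infty}^s
\frac{c\,\mathcal N(x)}{H'(x\Psi'(x)-\Psi(x))}\,dx .
\end{equation}
So $\Psi'$ is continuous and increases strictly from $0$ to $1$. The integrand
is then continuous, so $\Psi$ is $C^2$, and differentiation gives \eqref{D}.

Conversely, in \eqref{D} the function $\Psi''$ has the sign of $c$, and the
limits of $\Psi'$ force $c>0$. So $\Psi\in\mathcal C$, and $\Psi'$ is an
increasing bijection onto $(0,1)$. Integration gives \eqref{integral}. Letting
$s\to\infty$ we find $c=c_\Psi$, and \eqref{integral} then gives \eqref{star}.
\end{proof}

\subsection{Passage to the limit}

We need a classical fact on convex functions (compare Lemma 37 of DF).

\begin{lemma}\label{slopes}
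Let convex functions $\phi_k$ converge pointwise on $\R$ to a function $\phi$
that is differentiable at $x$. Let $z_k$ be a subgradient of $\phi_k$ at a point
tending to $x$, or the slope of a chord of $\phi_k$ whose ends tend to $x$. Then
$z_k\to\phi'(x)$.
\end{lemma}

\begin{proof}
For $h>0$ and $k$ large, $z_k$ lies between the slopes of the chords of $\phi_k$
over $[x-2h,x-h]$ and $[x+h,x+2h]$. Let $k\to\infty$, then $h\to0$.
\end{proof}

From now on, fix any sequence of reduced equilibria, with $\Psi_n$, $Q_n$ and
$c_n$ as in Section \ref{s:char}. Donsker's theorem says that under $\lambda_n$
the linear interpolation of $q/n\mapsto S^n_q$ converges in law to $B$ in
$C[0,1]$. Skorokhod's representation theorem says that a weakly convergent
sequence of laws on a separable metric space can be realized by almost surely
convergent random variables. Both are in \citet{Bill}. We may therefore realize
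$B$ and a uniform sequence $\omega^n\in\Omega_n$, for every $n$, on one space
with probability $Q$, in such a way that
\begin{equation}\label{donsker}
\max_{0\le q\le n}|S^n_q-B_{q/n}|\to0\quad\text{almost surely}.
\end{equation}
Using an additional independent uniform variable, draw $L_n$ conditionally on
$\omega^n$ so that $(L_n,\omega^n)$ has law $Q_n$. Proposition \ref{char} makes
this possible. By \eqref{tilt}, this pair has law $\Pi_n$ under $y_n\cdot Q$,
where
\[
y_n=\frac{c_n}{H'\bigl(L_nS_n-\Psi_n(S_n)\bigr)}\le\frac K\epsilon .
\]

\begin{proposition}\label{limit}
Problem \eqref{star} has a solution $\Psi$. Moreover $\Psi_n\to\Psi$ locally
uniformly, and $y_n\to y_\Psi$ almost surely.
\end{proposition}

\begin{proof}
Each $\Psi_n$ is $1$-Lipschitz and $E[\Psi_n(S_n)]=0$, so
$|\Psi_n(0)|\le E|S_n|\le1$. By the Arzel\`a--Ascoli theorem, $(\Psi_n)$ is
relatively compact for locally uniform convergence. Consider a subsequence that
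converges to some $\Psi$, necessarily in $\mathcal C$.

Along it, $\Psi_n(S_n)\to\Psi(B_1)$ almost surely. These variables are bounded
in $L^2$, because $|\Psi_n(S_n)|\le1+|S_n|$. Hence $E[\Psi(B_1)]=0$.

A convex function is differentiable outside a countable set, so $\Psi$ is almost
surely differentiable at $B_1$. Since $L_n\in\partial\Psi_n(S_n)$, Lemma
\ref{slopes} gives $L_n\to\Psi'(B_1)$ almost surely. Thus
$y_n/c_n\to y_\Psi/c_\Psi$ almost surely and boundedly. Taking expectations
gives $c_n\to c_\Psi$, so $y_n\to y_\Psi$. For every continuous $\varphi$ on
$[0,1]$,
\[
\int\varphi\,d\mu=E[y_n\varphi(L_n)]\to E[y_\Psi\,\varphi(\Psi'(B_1))].
\]
Therefore $\Psi$ solves \eqref{star}. By Lemma \ref{unique}, $(\Psi_n)$ has only
one accumulation point. So it converges, and the argument above applies to the
whole sequence.
\end{proof}

\section{Convergence of the price process to a CMMV}\label{s:price}

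It remains to let $n$ tend to infinity in \eqref{price}. One argument covers
both the martingale law and the historical law.

\begin{proof}[Proof of Theorem \ref{main}(c) and (d)]
By Lemmas \ref{unique} and \ref{smooth} and Proposition \ref{limit}, the system
\eqref{D} has exactly one solution $(\Psi,c)$, and $y=y_\Psi$. The function
$\Psi'$ is bounded, continuous and strictly increasing. So
\[
f(x,t)=E[\Psi'(x+B_{1-t})]
\]
is continuous on $\R\times[0,1]$ and strictly increasing in $x$. By independence
of increments, $Z_t=f(B_t,t)=E[\Psi'(B_1)\mid B_r,\ r\le t]$. Hence $Z$ is a
CMMV with continuous paths, and (c) is proved.

Take numbers $x_n\to x$ and integers $1\le q_n\le n$ with $q_n/n\to t$. By
\eqref{donsker} and Lemma \ref{slopes},
$D_n(x_n+S^n_{n-q_n})\to\Psi'(x+B_{1-t})$ almost surely. Since $0\le D_n\le1$,
taking expectations gives the deterministic statement
\begin{equation}\label{fn}
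f^n_{q_n}(x_n)\to f(x,t).
\end{equation}
Now fix a sample point at which \eqref{donsker} holds, and let $t_n\to t$ in
$[0,1]$. Apply \eqref{fn} with $q_n=\max(1,\lfloor nt_n\rfloor)$ and
$x_n=S^n_{q_n-1}\to B_t$. By \eqref{price}, $Z^n_{t_n}\to Z_t$. This holds for
every convergent sequence $(t_n)$, and $Z$ is continuous on a compact interval.
Hence $\sup_t|Z^n_t-Z_t|\to0$ almost surely.

Finally, $y_n\to y$ almost surely and $0<y_n\le K/\epsilon$. By bounded
convergence,
\begin{align*}
E_{\lambda_n}[\Phi(Z^n)]&=E[\Phi(Z^n)]\to E[\Phi(Z)],\\
E_{\Pi_n}[\Phi(Z^n)]&=E[y_n\Phi(Z^n)]\to E[y\,\Phi(Z)].\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

DF end their paper with two conjectures. The first is that the same limit holds
for all equilibria of $G_n(\mu)$, reduced or not. The bound $W\le A_X(L)$, on
which our proof rests, also settles this under \textbf{A1}, \textbf{A2} and our
integrability convention. The annex shows that every Nash equilibrium produces
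the same law of play as some reduced equilibrium. So the prices of any sequence
of Nash equilibria have the limit described in Theorem \ref{main}.

The second conjecture concerns other trading mechanisms, and we do not address
it. Our argument uses the fact that every centered function of the orders is the
payment of a pricing rule, which depends on the orders being binary.

\section{Annex: equilibria that are not reduced}

\begin{proposition}
Assume \textbf{A1} and \textbf{A2}. Let $(\sigma,\tau)$ be a Nash equilibrium of
$G_n(\mu)$, in strategies with integrable prices, and let $\Pi$ be the law of
$(L,\omega)$ that it induces. There is a pure strategy $\bar p$, with payment
$X$, such that $(\Pi,X)$ is a reduced equilibrium and
$p_q=\bar p_q(u_1,\dots,u_{q-1})$ almost surely for every $q$.
\end{proposition}

\begin{proof}
Here $E$ refers to the equilibrium play. Let $\bar p_q(u_1,\dots,u_{q-1})$ be
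the mean of the $q$-th price when $\tau$ faces the fixed orders
$u_1,\dots,u_{q-1}$. Let $X$ be the payment of $\bar p$, and write $A=A_X$.

When $L=\ell$, a fixed sequence $\omega$ earns $\ell S_n(\omega)-X(\omega)$ on
average against $\tau$. So $E[W\mid L]\ge A(L)$ almost surely, since otherwise
player 1 would deviate on the values of $L$ where this fails. Player 2 can
deviate to $\bar p$, which ensures $W\le A(L)$. With Jensen's inequality,
\[
E[H(A(L))]\ge E[H(W)]\ge E\bigl[H(E[W\mid L])\bigr]\ge E[H(A(L))].
\]
As $H$ is strictly convex and strictly increasing, it follows that
\begin{equation}\label{sure}
W=A(L)\quad\text{almost surely}.
\end{equation}

We now argue by induction on $q$. Assume that $p_j=\bar p_j$ almost surely for
all $j<q$. For $v\in\{-1,1\}^{q-1}$, let
$\delta_v=u_q\mathbf 1_{\{(u_1,\dots,u_{q-1})=v\}}$. The pure strategy
$X+t\delta_v$ agrees with $\bar p$ before stage $q$, and $u_q$ is chosen before
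$p_q$ is seen. A deviation to it thus preserves the law of $(L,u_1,\dots,u_q)$.
It also ensures $W\le A(L)-t\delta_v$, whatever player 1 does later. Hence
$t=0$ minimizes $E[H(A(L)-t\delta_v)]$, and
\begin{equation}\label{node}
E[H'(A(L))\,\delta_v]=0.
\end{equation}
In particular, after any $v$ of positive probability, both values of $u_q$ have
positive probability.

Consider a second deviation: player 2 follows $\tau$, but switches to $\bar p$
after stage $q$ if $u_q(p_q-\bar p_q)>0$. On this event he obtains $W<A(L)$.
Outside it the play is unchanged, and $W=A(L)$ by \eqref{sure}. So the event has
probability zero. Given $v$, the earlier prices are determined, so $p_q$ and
$u_q$ are conditionally independent. Since $u_q$ takes both signs,
$p_q=\bar p_q$ almost surely. This completes the induction.

Thus $W=LS_n-X$ almost surely, and \eqref{sure} is \eqref{E1}. As $q$ and $v$
vary, the functions $\delta_v$ span $\X_n$, so \eqref{node} gives \eqref{E2}.
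Lemma \ref{best} concludes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aumann and Maschler(1995)]{AM}
R.~J. Aumann and M.~Maschler.
\emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem[Aurenhammer et~al.(1998)]{AHA}
F.~Aurenhammer, F.~Hoffmann and B.~Aronov.
Minkowski-type theorems and least-squares clustering.
\emph{Algorithmica}, 20:61--76, 1998.

\bibitem[Back et~al.(2021)]{BCEL}
K.~Back, F.~Cocquemas, I.~Ekren and A.~Lioui.
Optimal transport and risk aversion in Kyle's model of informed trading.
arXiv:2006.09518, version of August 2021.

\bibitem[Berman and Berndtsson(2013)]{BB}
R.~J. Berman and B.~Berndtsson.
Real Monge--Amp\`ere equations and K\"ahler--Ricci solitons on toric log Fano
varieties. \emph{Ann. Fac. Sci. Toulouse Math.}, 22:649--711, 2013.

\bibitem[Billingsley(1999)]{Bill}
P.~Billingsley.
\emph{Convergence of Probability Measures}. Second edition, Wiley, 1999.

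\bibitem[\c{C}etin and Danilova(2016)]{CD}
U.~\c{C}etin and A.~Danilova.
Markovian Nash equilibrium in financial markets with asymmetric information and
related forward-backward systems.
\emph{Ann. Appl. Probab.}, 26, 2016. arXiv:1407.2420.

\bibitem[Cordero-Erausquin and Klartag(2015)]{CK}
D.~Cordero-Erausquin and B.~Klartag.
Moment measures. \emph{J. Funct. Anal.}, 268:3834--3866, 2015.

\bibitem[De~Meyer(2010)]{DM}
B.~De~Meyer.
Price dynamics on a stock market with asymmetric information.
\emph{Games Econom. Behav.}, 69:42--71, 2010.

\bibitem[De~Meyer and Fournier(2017)]{DF}
B.~De~Meyer and G.~Fournier.
Price dynamics on a risk-averse market with asymmetric information.
arXiv:1701.03341, 2017.

\bibitem[De~Meyer and Moussa~Saley(2003)]{DMS}
B.~De~Meyer and H.~Moussa~Saley.
On the strategic origin of Brownian motion in finance.
\emph{Internat. J. Game Theory}, 31:285--319, 2003.

\bibitem[Gangbo(1994)]{Gangbo}
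W.~Gangbo.
An elementary proof of the polar factorization of vector-valued functions.
\emph{Arch. Rational Mech. Anal.}, 128:381--399, 1994.

\bibitem[Lasry and Lions(2007)]{LL}
J.-M. Lasry and P.-L. Lions.
Mean field games. \emph{Japan. J. Math.}, 2:229--260, 2007.

\end{thebibliography}
\end{document}
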